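\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Stability of an HIV model with CTL immune response\\ for an arbitrary intracellular delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delayed HIV model of Allali, Harroudi and Torres, which describes healthy cells, infected cells, free virus and cytotoxic T lymphocytes (CTL). They proved that the endemic equilibrium with CTL response is locally stable when there is no delay, and left positive delays as an open question. Firstly, we prove that this equilibrium is locally exponentially stable whenever it is positive, for every delay and with no other restriction. Next, we prove global convergence, for every delay, of the solutions that start with infection and CTL present, under any one of four explicit conditions: strong or weak CTL activation, or fast or slow viral clearance. The conditions cover the endemic example of the original paper. Global stability of the endemic equilibria for the remaining intermediate parameter values is not decided.
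\end{abstract}

\section{Introduction}

The human immunodeficiency virus (HIV) infects CD4+ T cells. These same cells help to activate the cytotoxic T lymphocytes (CTL), which kill infected cells. For this reason, the model of Culshaw, Ruan and Spiteri \cite{crs} lets CTL proliferation depend on both healthy and infected cells. Rocha, Silva and Torres \cite{rst} added an intracellular delay $\tau\ge0$. Allali, Harroudi and Torres \cite{aht} then added the free virus and obtained
\begin{equation}\label{orig}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta x(t)v(t),\\
\dot y(t)=\beta x(t-\tau)v(t-\tau)-ay(t)-py(t)z(t),\\
\dot v(t)=aNy(t)-\mu v(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases}
\end{equation}
Here $x,y,v,z$ are the concentrations of healthy cells, infected cells, virus and CTL. All coefficients are positive, and the initial functions are continuous and nonnegative on $[-\tau,0]$. Put
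\[
R_0=\frac{\lambda\beta N}{d\mu},\qquad
\vartheta=\frac{\beta aNh}{\lambda\mu c},\qquad
R_1=R_0(1-\vartheta).
\]
Besides the disease-free equilibrium $E_f$, there is an endemic equilibrium $E_1$ without CTL when $R_0>1$, and a positive equilibrium $E_2$ when $R_1>1$.

In \cite{aht}, the local stability of $E_f$ and $E_1$ is determined for all delays, but that of $E_2$ only for $\tau=0$. The case $\tau>0$ is posed there as an open question, and Vaz and Torres \cite{vt} record it as still open. They state global stability theorems for a finite difference version of \eqref{orig}. The final estimate in their proof for $E_2$ contains terms of both signs, and we do not use those theorems.

More is known for models with no CTL or with the bilinear proliferation term $cyz$. Local stability for all delays is obtained in \cite{rstm} by comparing moduli in the characteristic equation. Global stability follows from Lyapunov functionals built on the Volterra function
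\[
g(s)=s-1-\ln s\ge0;
\]
see \cite{kor,ls,sww}, and \cite{mc} for the treatment of the delay. We use both ideas. However, at $E_2=(x_2,y_2,v_2,z_2)$ the derivative of the classical functional contains a multiple of $(z-z_2)(x-x_2)y$, which has no sign, so other functionals are needed.

We answer the open question for all parameter values in Section~\ref{s2} (Theorem~\ref{local}). Section~\ref{s3} gives global convergence under explicit conditions that do not involve $\tau$ (Theorem~\ref{global}). Section~\ref{s4} applies them to the data of \cite{aht}, and Section~\ref{s5} says what remains open.

\section{Analysis of the model with delay}\label{s2}

Replace $(x,y,v,z)$ by $\bigl(dx/\lambda,\ \beta aNy/(d\mu),\ \beta v/d,\ pz\bigr)$, keeping the same letters. With
\[
\alpha=aR_0,\qquad \gamma=h/\vartheta,\qquad w=xv,\qquad u(t)=w(t-\tau),
\]
the model becomes
\begin{equation}\label{sys}
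\dot x=d(1-x-w),\quad
\dot y=\alpha u-(a+z)y,\quad
\dot v=\mu(y-v),\quad
\dot z=\gamma z(xy-\vartheta).
\end{equation}
Write $x_1=1/R_0$, $y_1=R_0-1$, $\bar x=1-\vartheta$ and, if $\vartheta<1$, $\varepsilon=\vartheta/\bar x$. Then
\[
E_f=(1,0,0,0),\qquad E_1=(x_1,y_1,y_1,0),\qquad
E_2=\bigl(\bar x,\varepsilon,\varepsilon,a(R_1-1)\bigr).
\]

\subsection{Upper and lower bounds for solutions}

Solutions exist for all $t\ge0$ and are nonnegative \cite[Theorem 1]{aht}. We need explicit bounds, in terms of
\begin{equation}\label{MK}
M=1+\frac{\alpha}{\min\{a,d,h\}}>R_0,\qquad K=a+\gamma M.
\end{equation}

\begin{lemma}\label{bounds}
Every solution of \eqref{sys} satisfies, for large $t$,
\[
x\ge1/M,\qquad y,v\le M-1,\qquad z\le\gamma(M-1).
\]
If $R_0>1$ and $y(0)+v(0)>0$, then there is $\delta>0$ such that $y,v\ge\delta$ and $x\le1-\delta$ for large $t$.
\end{lemma}

\begin{proof}
Clearly $\limsup x\le1$. For $\sigma>1$, the function $F=\alpha x(t-\tau)/d+y+z/(\sigma\gamma)$ therefore satisfies $\dot F\le\alpha-\min\{a,d,h\}F$ for large $t$. Letting $\sigma\downarrow1$, we get
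\[
\limsup\bigl(\alpha x(t-\tau)/d+y+z/\gamma\bigr)\le M-1.
\]
Also $\limsup v\le\limsup y$ and $\liminf x\ge1/(1+\limsup v)>0$. Hence $\limsup(y+z/\gamma)<M-1$, and the first assertion follows.

For the second, fix $a_1\in(a,\alpha)$ and set $G=y+a_1v/\mu+\alpha\int_{t-\tau}^tw>0$. For $t\ge t_0$, with $t_0$ large,
\[
\dot G=(a_1-a-z)y+(\alpha x-a_1)v\ge-CG.
\]
By the equations for $x$ and $z$, there are $\delta_0,t_1>0$ such that $G\le\delta_0$ on $[t-t_1,t]\subset[t_0,\infty)$ implies $\alpha x(t)>a_1$ and $z(t)<a_1-a$, hence $\dot G(t)\ge0$. Thus $G\ge e^{-Ct_1}\min\{\delta_0,G(t_0)\}$.

Since $v(s)\le e^{\mu\tau}v(t)$ on $[t-\tau,t]$, we obtain $y+v\ge\delta_1>0$ for large $t$. Then $\dot v\ge\mu(\delta_1-2v)$, so $\liminf v>0$. The first two equations now give $\limsup x<1$ and $\liminf y>0$.
\end{proof}

\subsection{The linearized problem at $E_2$}

For $\vartheta<1$, put
\[
X=x/\bar x,\quad Y=y/\varepsilon,\quad V=v/\varepsilon,\quad W=XV,\quad U(t)=W(t-\tau),
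\]
and $b=d\varepsilon$, $D=d+b$, $A=aR_1$. System \eqref{sys} reads
\begin{equation}\label{norm}
\dot X=D-dX-bW,\quad \dot Y=AU-(a+z)Y,\quad \dot V=\mu(Y-V),\quad \dot z=hz(XY-1).
\end{equation}
For $R_1>1$, the point $E_2$ becomes $(1,1,1,q)$ with $q=A-a>0$. Its characteristic function is
\[
\Delta(\zeta)=\det\begin{pmatrix}
\zeta+D&0&b&0\\
-Ae^{-\zeta\tau}&\zeta+A&-Ae^{-\zeta\tau}&1\\
0&-\mu&\zeta+\mu&0\\
-qh&-qh&0&\zeta
\end{pmatrix},
\]
that is,
\[
\Delta(\zeta)=\zeta(\zeta+A)(\zeta+\mu)(\zeta+D)
+qh\bigl(\zeta^2+(\mu+D)\zeta+\mu d\bigr)-A\mu\zeta(\zeta+d)e^{-\zeta\tau}.
\]

\subsection{Local stability of the endemic equilibria}

The next theorem extends \cite[Theorem 4]{aht} from $\tau=0$ to all delays.

\begin{theorem}\label{local}
If $R_1>1$, then $E_2$ is locally exponentially stable for every $\tau\ge0$.
\end{theorem}

\begin{proof}
By the principle of linearized stability \cite{hl}, it suffices to show that $\Delta$ has no zero with $\re\zeta\ge0$. We have $\Delta(0)=qh\mu d>0$. Let $\re\zeta\ge0$ and $\zeta\ne0$. After division by $\zeta(\zeta+\mu)(\zeta+D)$, the equation $\Delta(\zeta)=0$ becomes
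\[
\zeta+A+\frac{qh}{D}\left[\frac d\zeta+b\Bigl(\zeta+\frac{\mu D}{\zeta+\mu+D}\Bigr)^{-1}\right]
=A\,\frac{\mu}{\zeta+\mu}\,\frac{\zeta+d}{\zeta+D}\,e^{-\zeta\tau}.
\]
Sums and reciprocals of numbers with nonnegative real part have nonnegative real part. So the left side has real part at least $A$. The right side has modulus less than $A$, because $D>d$. The equation is impossible.
\end{proof}

At $E_1$ the characteristic function is
\[
\bigl(\zeta-\gamma(R_1-1)/R_0\bigr)\bigl[(\zeta+a)(\zeta+\mu)(\zeta+dR_0)-a\mu(\zeta+d)e^{-\zeta\tau}\bigr].
\]
Comparing moduli shows that the second factor has no zero with $\re\zeta\ge0$. This recovers the stability of $E_1$ for $R_1<1<R_0$, stated in \cite[Theorem 3]{aht}.

\section{Global stability}\label{s3}

With $M$ and $K$ from \eqref{MK}, consider the conditions
\begin{align*}
&(H_1)\quad \vartheta\le\min\Bigl\{\frac16,\frac d{2\alpha}\Bigr\},
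&&(H_2)\quad \vartheta\ge R_0-1,\\
&(H_3)\quad \mu\ge KM^2\Bigl(1+\frac1\vartheta+\frac{2d}a\Bigr),
&&(H_4)\quad \mu\le\frac{\alpha}{2M^2}\min\Bigl\{1,\frac{\vartheta d}K\Bigr\}.
\end{align*}
Since $\vartheta$ is proportional to $h/c$, the first two describe strong and weak CTL activation. The last two describe fast and slow viral clearance, for given $a,d,h,R_0,\vartheta$.

\begin{theorem}\label{global}
Let $R_0>1$ and $\tau\ge0$, and assume one of $(H_1)$--$(H_4)$. Then every solution with $y(0)+v(0)>0$ and $z(0)>0$ converges. Its limit is
\begin{enumerate}
\item $E_1$, if $R_1\le1$;
\item $E_2$, if $R_1>1$.
\end{enumerate}
For $R_1\ne1$, the limit is globally asymptotically stable in this class of solutions.
\end{theorem}

The last assertion follows from convergence and Section~\ref{s2}. The rest of this section proves convergence.

\subsection{Integral relations}

Fix a solution with $R_0>1$ and $y(0)+v(0)>0$. We work at times so large that the bounds of Lemma~\ref{bounds} hold. The letters $C,\delta$ denote positive constants that may depend on the solution and may change from line to line.

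For functions of time, write $f_1\lesssim f_2$ if $\int_s^t(f_1-f_2)\le C$ for all large $s\le t$. Write $f_1\simeq f_2$ if also $f_2\lesssim f_1$. These relations can be added and multiplied by positive constants. We use three rules:
\begin{itemize}
\item the derivative of a bounded, locally Lipschitz function is $\simeq0$, which permits integration by parts;
\item $F(x)\dot x\simeq0$ for every Borel function $F$ bounded on the range of $x$;
\item $F(u)\simeq F(w)$ for every continuous $F$ on $(0,\infty)$.
\end{itemize}
Introduce
\[
n=\frac1x,\quad v_0=n-1,\quad r=\frac yv,\quad J=dx(v-v_0)^2,\quad \rho=\gamma(xy-\vartheta).
\]
Then $\dot x=-dx(v-v_0)$, $\dot x^2=dxJ$ and $\dot z=\rho z$. We have
\begin{gather}
u\simeq w\simeq1-x,\qquad y\simeq v\simeq v_0,\label{r1}\\
\ln(u/y)\simeq\ln x+g(r),\label{r2}\\
\mu(xy-w)=x\dot v\simeq-\dot xv\simeq J,\qquad
\bar x-x\simeq w-\vartheta\simeq\frac\rho\gamma-\frac J\mu.\label{r3}
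\end{gather}
Indeed, \eqref{r1} follows from the equations for $x$ and $v$. For \eqref{r2}, use $\ln u\simeq\ln w$ and $r-1=\dot v/(\mu v)\simeq0$. For \eqref{r3}, use $-\dot xv=J-\dot xv_0$.

The $\omega$-limit set of a bounded solution is nonempty, compact, connected and invariant \cite[Chapter 4]{hl}. If $x$ is constant on a complete orbit in this set, then $y=v=1/x-1>0$ and $z=\alpha x-a$ are constant too. Consequently,
\begin{equation}\label{omega}
\text{if $x$ converges, or if $\dot x\to0$, then the solution tends to $E_1$ or to $E_2$.}
\end{equation}
We also use Barbalat's lemma: an integrable, uniformly continuous function on a half-line tends to zero.

\subsection{Persistence and weak CTL activation}

The following inequality is the classical Volterra computation of \cite{kor,ls}, written in our notation.

\begin{lemma}\label{volterra}
We have $\alpha g(x_1/x)+z(y-y_1)\lesssim0$. In particular, if $z(y-y_1)\gtrsim0$, then the solution tends to $E_1$.
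\end{lemma}

\begin{proof}
Multiplying the equation for $y$ by $1-y_1/y$ gives
\[
0\simeq\alpha(y_1u/y-u)+(a+z)(y-y_1).
\]
Put $s=x/x_1$. Since $x_1y_1=1-x_1$, relation \eqref{r2} gives
\[
\frac{y_1u}y\ge(1-x_1)\Bigl(1+\ln\frac u{x_1y}\Bigr)\gtrsim(1-x_1)(1+\ln s).
\]
By \eqref{r1}, $u\simeq1-x_1s$ and $a(y-y_1)\simeq\alpha(1/s-1)$. Adding these, we get
\[
0\gtrsim\alpha\bigl(g(1/s)+x_1g(s)\bigr)+z(y-y_1).
\]
If $z(y-y_1)\gtrsim0$, then $g(x_1/x)$ is integrable. So $x\to x_1$, and \eqref{omega} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{global} under $(H_2)$]
Here $R_1\le R_0(2-R_0)<1$. Moreover,
\[
zy\ge zxy=\dot z/\gamma+\vartheta z\gtrsim y_1z,
\]
so Lemma~\ref{volterra} applies.
\end{proof}

The same lemma gives persistence without any of $(H_1)$--$(H_4)$.

\begin{theorem}\label{persist}
If $R_1>1$, $y(0)+v(0)>0$ and $z(0)>0$, then all four components of the solution have a positive lower limit, for every $\tau\ge0$.
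\end{theorem}

\begin{proof}
By Lemma~\ref{bounds}, only $z$ remains. Since $\bar x>x_1$, relation \eqref{r3} and Lemma~\ref{volterra} give
\[
\rho\gtrsim\gamma(\bar x-x)\ge\delta-Cg(x_1/x)\gtrsim\delta-C'z.
\]
On every late interval $[s,t]$ where $z\le\delta/C'$, we thus have $z(t)\ge e^{-C''}z(s)$, with $C''$ independent of the interval. Hence $\liminf z>0$.
\end{proof}

\subsection{A criterion for convergence}

From now on, $z(0)>0$. We write $s_+=\max\{s,0\}$.

\begin{lemma}\label{crit}
Let $x_*>0$ and $\nu\in\mathbb R$ be such that $\nu$, $\alpha x_*-a$ and $R_1-1$ have the same sign, possibly zero. If
\[
(x-x_*)_+^2+J\lesssim\nu\rho,
\]
then the solution tends to $E_1$ when $R_1\le1$, and to $E_2$ when $R_1>1$.
\end{lemma}

\begin{proof}
Let $R_1\ge1$. For fixed $t_0$, the integral $\int_{t_0}^t\rho=\ln(z(t)/z(t_0))$ is bounded above. So $J$ and $\dot x^2$ are integrable, and $\dot x\to0$. Now use \eqref{omega}. For $R_1=1$ we have $E_1=E_2$, and for $R_1>1$ Theorem~\ref{persist} excludes $E_1$.

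Let $R_1<1$. Since $v$ is bounded above and away from zero, and $a>\alpha x_*$,
\[
0\simeq\alpha u-(a+z)y\lesssim(\alpha x-a)v\le C(x-x_*)_+^2-\delta\lesssim C\nu\rho-\delta.
\]
As $\nu<0$, the function $z$ decays exponentially. Hence $z(y-y_1)\simeq0$, and Lemma~\ref{volterra} applies.
\end{proof}

\subsection{Strong CTL activation}

In this case we multiply the equation for $Y$ by $X-1/Y$, which turns the term containing $z$ into an exact derivative. The delayed term that results is controlled by a scalar inequality. For $s\ge0$, let
\[
L(s)=\inf_{s_1,s_2>0}\bigl[g(s_1)+g(s_2)+s\,s_1s_2\bigr].
\]
This function is concave and nondecreasing, and $L(0)=0$.

\begin{lemma}\label{scalar}
Let $0<\varepsilon\le1/5$, $0<X<1$ and $\eta=1-X$. Put
\[
\ell=-\ln X+\tfrac35\eta^2,\qquad
S=\frac{\eta(\varepsilon+\eta)}{\varepsilon X},\qquad
B=\Bigl(\frac2X-\frac35\Bigr)(\varepsilon+\eta)^2.
\]
Then $L(S\omega)+B(\omega-1)^2\ge\ell\omega$ for all $\omega\ge0$.
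\end{lemma}

\begin{proof}
Put $\omega_1=1+\ell/(4B)$ and $\kappa=\ell^2/(4B)$, so that $\ell\omega_1=\ell+\kappa$. It suffices to prove
\begin{equation}\label{goal}
L(S\omega_1)\ge\ell+\kappa.
\end{equation}
Indeed, the claim then follows for $\omega\le\omega_1$ by concavity. For $\omega\ge\omega_1$ it follows by monotonicity, since $\ell\omega-B(\omega-1)^2\le\ell+\kappa$.

\emph{Step 1: the inverse of $L$.} By the inequality of arithmetic and geometric means, we may take $s_1=s_2$ in the infimum. The resulting convex function is least at $s_1=1-j$, where $j\in[0,1)$ solves $s=j/(1-j)^2$. Its value there is
\[
\sigma(j)=-j-2\ln(1-j).
\]
The function $\sigma$ is increasing and convex. Its inverse $j(\cdot)$ is concave, with $j(0)=0$, and
\[
L^{-1}(s)=j(s)\,e^{j(s)+s}.
\]
We have $\sigma(\eta)\ge-\ln X+\eta^2/2=\ell-\eta^2/10$ and $1/\sigma'(\eta)=X/(1+\eta)\le X$. The tangent to $j$ at $\sigma(\eta)$ therefore gives
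\[
j(s)\le\eta+X(s-\ell+\eta^2/10)\qquad(s\ge\ell).
\]
Thus $j(\ell+\kappa)\le\eta+X\kappa+X\eta/10$. By concavity, also $j(\ell+\kappa)\le\omega_1j(\ell)\le\omega_1\eta e^{X\eta/10}$. Consequently
\begin{equation}\label{inv}
L^{-1}(\ell+\kappa)\le\frac{\omega_1\eta}X\exp\bigl((1.6-0.4X)\eta+(1+X)\kappa\bigr).
\end{equation}

\emph{Step 2: the exponent.} Put $m=\eta/(\varepsilon+\eta)$ and $\Lambda=\ln(1+\eta/\varepsilon)=-\ln(1-m)$. Integrating $1/(1-m)\ge4m$ gives $\Lambda\ge2m^2$. By concavity,
\[
\Lambda\ge\ln(1+5\eta)\ge\eta\ln6\ge1.79\eta.
\]
From $-\ln X\le\eta/\sqrt X$ and $\eta\sqrt X\le2/5$ we get $X\ell^2\le(1.24)^2\eta^2\le1.6\eta^2$. Hence $\kappa\le2m^2/(10-3X)$, and
\[
(1+X)\kappa\le\frac{1+X}{10-3X}\Lambda\le(0.1+0.2X)\Lambda.
\]
Moreover,
\[
(1.6-0.4X)\eta\le1.79(0.9-0.2X)\eta\le(0.9-0.2X)\Lambda.
\]
So the right side of \eqref{inv} is at most $\omega_1\eta e^\Lambda/X=S\omega_1$. This proves \eqref{goal}.
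\end{proof}

\begin{proof}[Proof of Theorem~\ref{global} under $(H_1)$]
We use \eqref{norm}, which requires only $\vartheta<1$. Condition $(H_1)$ says that $\varepsilon\le1/5$ and $b/A\ge2\varepsilon^2$. Note that $X<1+\varepsilon$. Put
\[
W_0=1+\frac{1-X}\varepsilon,\quad V_0=\frac{W_0}X,\quad \xi=(X-1)_+\le\varepsilon,\quad \eta=(1-X)_+ .
\]
Then $\dot X=-b(W-W_0)$, and
\begin{equation}\label{Jhat}
\hat J:=\frac J\vartheta=\frac{b(W-W_0)^2}X,\qquad
\frac{\hat J}A\ge\frac{2\varepsilon^2}X(W-W_0)^2.
\end{equation}

\emph{Step 1: the basic inequality.} Multiply the equation for $Y$ by $X-1/Y$. Since $XY-1=\rho/h$ and $z\rho=\dot z\simeq0$, we get
\[
X\dot Y\simeq A(XU-U/Y)-a\rho/h.
\]
On the other hand, $X\dot Y\simeq-\dot XY\simeq\hat J-\dot X\dot V/\mu$. With the increasing function $G(V)=dV+bV^2/2$,
\[
-\dot X\dot V\simeq XG'(V)\dot V\simeq-\dot XG(V)\simeq bX(V-V_0)\bigl(G(V)-G(V_0)\bigr)\ge0.
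\]
Thus $X\dot Y\gtrsim\hat J$. By \eqref{r1}--\eqref{r3},
\[
U/Y-1\simeq g(U/Y)+g(r)+\ln X,\qquad 1-U\simeq\hat J/\mu-\rho/h.
\]
Combining these relations, we obtain
\begin{equation}\label{master}
\Bigl(1-\frac1{R_1}\Bigr)\frac\rho h\gtrsim
\Gamma:=g(U/Y)+g(r)+\ln X-(X-1)U+\frac{\hat J}A+\frac{\hat J}\mu.
\end{equation}

\emph{Step 2: the times when $X\ge1$.} We have
\[
g(U/Y)\ge\xi(U-Y)-\tfrac12\xi^2U^2.
\]
This is trivial for $U\le Y$. For $U>Y$ it follows from $g(U/Y)\ge\frac12(1-Y/U)^2$.

Since $\dot\xi=\one_{X\ge1}\dot X$ almost everywhere, integration by parts gives
\[
\xi Y=\xi V+\xi\dot V/\mu\simeq\xi V_0+\one_{X\ge1}\hat J/\mu.
\]
For $X\ge1$ we have $\ln X\ge\xi/X$, so $\ln X-\xi V_0\ge\xi^2/(\varepsilon X)\ge4\xi^2$. Therefore
\begin{equation}\label{plus}
\one_{X\ge1}\Gamma\gtrsim4\xi^2+\one_{X\ge1}\hat J/A-\tfrac12\xi^2U^2.
\end{equation}

\emph{Step 3: the delayed term.} From $\xi U\le\xi+\varepsilon(U-1)_+$ we get
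\[
\tfrac12\xi^2U^2\le3\xi^2+\tfrac35\varepsilon^2(U-1)_+^2.
\]
Since $W_0-1\le\eta/\varepsilon$ and $\eta(W-W_0)=-\eta\dot X/b\simeq0$,
\[
(U-1)_+^2\simeq(W-1)_+^2\le(\eta/\varepsilon+W-W_0)^2\simeq\eta^2/\varepsilon^2+(W-W_0)^2.
\]
Hence
\begin{equation}\label{delay}
\tfrac12\xi^2U^2\lesssim3\xi^2+\tfrac35\eta^2+\tfrac35\varepsilon^2(W-W_0)^2.
\end{equation}
When $X\ge1$, the last term is at most $\hat J/(2A)$, by \eqref{Jhat}.

\emph{Step 4: the times when $X<1$.} Here $U=V\cdot(U/Y)\cdot r$ gives
\[
g(U/Y)+g(r)+\eta U\ge L(\eta V).
\]
With $\omega=W/W_0$ and the notation of Lemma~\ref{scalar},
\[
\eta V=S\omega,\qquad \Bigl(\frac2X-\frac35\Bigr)\varepsilon^2(W-W_0)^2=B(\omega-1)^2.
\]
So \eqref{Jhat}, \eqref{plus} and \eqref{delay} yield
\[
\Gamma\gtrsim\xi^2+\min\Bigl\{\frac1{2A},\frac1\mu\Bigr\}\hat J
+\one_{X<1}\bigl[L(S\omega)+B(\omega-1)^2-\ell\bigr].
\]
By Lemma~\ref{scalar}, the last term is at least
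\[
\one_{X<1}\,\ell\,(\omega-1)=-\one_{X<1}\frac{\ell}{bW_0}\dot X\simeq0,
\]
because $\ell$ and $W_0$ depend only on $X$. In view of \eqref{master}, Lemma~\ref{crit} applies with $x_*=\bar x$.
\end{proof}

\subsection{Fast or slow viral clearance}

We now use the multiplier $1-\vartheta/(xy)$. Put
\[
x_*=\max\{\bar x,1/M\},\qquad n_*=1/x_*,\qquad T=\dot n\ln(v/v_0).
\]
The number $\alpha x_*-a$ has the sign of $R_1-1$. This is clear if $x_*=\bar x$, and otherwise both are negative because $M>R_0$. From $1/M\le x\le1$, $v,v_0\le M$ and $\dot n=dn(v-v_0)$, we get
\begin{equation}\label{aux}
(n-n_*)(\bar x-x)\ge(x-x_*)^2,\qquad J\le MT,\qquad \dot n^2\le dM^2T.
\end{equation}

\begin{lemma}\label{weighted}
Without any of $(H_1)$--$(H_4)$, we have
\begin{equation}\label{star}
(\alpha-an_*)\frac\rho\gamma\gtrsim a(x-x_*)^2+\vartheta\bigl(\alpha g(r)+\dot n\ln r+T\bigr)-\frac{KM}\mu J.
\end{equation}
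\end{lemma}

\begin{proof}
Multiply the equation for $y$ by $1-\vartheta/(xy)$ and integrate by parts:
\begin{equation}\label{four}
0\simeq\alpha\Bigl(\frac{\vartheta u}{xy}-u\Bigr)+a(y-\vartheta n)+\vartheta\dot n\ln y-\frac{\dot nz}\gamma.
\end{equation}
Using $s\ge1+\ln s$, \eqref{r1}--\eqref{r3} and \eqref{aux}, we estimate the first three terms:
\begin{align*}
\frac{\vartheta u}{xy}-u&\gtrsim\vartheta g(r)+\vartheta-w\gtrsim\vartheta g(r)-\frac\rho\gamma,\\
y-\vartheta n&\simeq(n-n_*)(\bar x-x)+n_*(\bar x-x)\gtrsim(x-x_*)^2+n_*\frac\rho\gamma-\frac M\mu J,\\
\dot n\ln y&=\dot n\ln r+T+\dot n\ln(n-1)\simeq\dot n\ln r+T.
\end{align*}

For the last term, put $\theta=(\ln z)/\gamma$. Choose a bounded $C^1$ function $f$ on $\mathbb R$ with $0\le f'\le\gamma M$, such that $f(s)=e^{\gamma s}/\gamma$ whenever $e^{\gamma s}\le\gamma(M-1)$. Then $z/\gamma=f(\theta)$. Set
\[
\tilde\theta=\theta+\frac{\dot x}{d\mu},\qquad \chi(x)=\frac xd+\frac{\ln x}\mu,\qquad \psi=\tilde\theta+\chi(x).
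\]
From $\dot\theta=w-\vartheta+x\dot v/\mu$ and $\ddot x/d=-\dot x-\dot xv-x\dot v$, we obtain the exact identity
\[
\dot\psi=\bar x-x+J/\mu.
\]
The function $F=\int_{n_*}^nf\bigl(\psi-\chi(1/s)\bigr)\,ds$ is bounded, and
\[
\dot F=\dot nf(\tilde\theta)+\varphi(t)(n-n_*)\dot\psi,\qquad 0\le\varphi(t)\le\gamma M.
\]
By \eqref{aux}, it follows that $-\dot nf(\tilde\theta)\gtrsim-\gamma M(n_*-n)_+J/\mu$. Also
\[
|\dot n|\,|f(\theta)-f(\tilde\theta)|\le\gamma M\frac{n^2\dot x^2}{d\mu}=\gamma Mn\frac J\mu.
\]
Since $n+(n_*-n)_+\le M$, we conclude that $-\dot nz/\gamma\gtrsim-\gamma M^2J/\mu$. Substitution in \eqref{four} gives \eqref{star}.
\end{proof}

By Lemma~\ref{crit} and \eqref{aux}, it now suffices to show that the right side of \eqref{star} is $\gtrsim a(x-x_*)^2+\delta T$.

\begin{proof}[Proof of Theorem~\ref{global} under $(H_3)$]
We have $M\ge2$, so $\mu\ge4K$. From $\dot r\ge r(\mu-a-z-\mu r)$ and $a+z\le K-\gamma$, we get $r\ge1-K/\mu$ for large $t$. Hence $\ln r\ge-2K/\mu$.

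Let $k=\min\{\dot n,\alpha\}$. Then $0\le\dot n-k\le\dot n^2/(4\alpha)$, and by \eqref{aux}
\[
\alpha g(r)+\dot n\ln r=(\alpha-k)g(r)+(\dot n-k)\ln r+k(r-1)
\ge-\frac{KdM^2}{2\alpha\mu}T+k(r-1).
\]
Consider the $C^1$ function
\[
\Theta(n,v)=\int_{n-1}^v\min\{dn(s+1-n),\alpha\}\,\frac{ds}s,
\]
which is bounded along the solution. The minimum vanishes at $s=n-1$, and it is $2dM$-Lipschitz in $n$ on the relevant range. So $|\Theta_n|\le2dM|\ln(v/v_0)|$. Since $\dot\Theta=\mu k(r-1)+\Theta_n\dot n$, we get $k(r-1)\gtrsim-2dMT/\mu$.

The right side of \eqref{star} is therefore
\[
\gtrsim a(x-x_*)^2+\vartheta\left[1-\frac1\mu\Bigl(\frac{KdM^2}{2\alpha}+2dM+\frac{KM^2}\vartheta\Bigr)\right]T.
\]
As $\alpha,K\ge a$ and $M\ge2$, the sum in parentheses is at most $KM^2\bigl(3d/(2a)+1/\vartheta\bigr)$. This is less than $\mu$ by $(H_3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{global} under $(H_4)$]
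The derivative of $v-v_0$ is $\dot v-dn(v-v_0)$, where $|\dot v|\le\mu(M-1)$ and $n\ge1$. For large $t$ we thus have $|v-v_0|<\mu M/d$, and so $|\dot n|<\mu M^2\le\alpha/2$.

For $s<1$, minimization over $r$ gives
\[
g(r)+s\ln r\ge-s-(1-s)\ln(1-s)\ge-s^2.
\]
Taking $s=2\dot n/\alpha$ and using $\dot n^2=dn^3J$, we obtain
\[
\alpha g(r)+\dot n\ln r\ge\frac\alpha2g(r)-\frac{2dM^3}\alpha J.
\]
Next, by \eqref{r3},
\[
J\simeq\Bigl(x-\frac1{1+v}\Bigr)\dot v=\frac{\mu x(v-v_0)(y-v)}{1+v}
\le\frac J2+\frac{\mu^2(y-v)^2}{2d(1+v)^2}.
\]
The inequality $g(r)\ge(r-1)^2/(2\max\{1,r\})$ gives $(y-v)^2\le2Mv\,g(r)$. Since $4v\le(1+v)^2$, it follows that $J\lesssim\mu^2Mg(r)/(2d)$. By $(H_4)$,
\[
\Bigl(\frac{2\vartheta dM^3}\alpha+\frac{KM}\mu\Bigr)J
\lesssim\Bigl(\frac{\vartheta\mu^2M^4}\alpha+\frac{\mu KM^2}{2d}\Bigr)g(r)\le\frac{\vartheta\alpha}2g(r).
\]
So the right side of \eqref{star} is $\gtrsim a(x-x_*)^2+\vartheta T$. This completes the proof of Theorem~\ref{global}.
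\end{proof}

\section{Numerical example}\label{s4}

In the parameters of \eqref{orig}, condition $(H_1)$ reads
\[
c\lambda^2\ge2h\,aR_0\max\{aR_0,3d\}.
\]
It holds for all sufficiently large $c$, whatever the other coefficients are.

The endemic simulation in \cite{aht} uses
\begin{gather*}
\lambda=1,\quad d=0.1,\quad \beta=0.00025,\quad a=h=0.2,\\
p=0.001,\quad c=0.03,\quad \mu=3,\quad N=1500.
\end{gather*}
These values give $R_0=5/4$, $\vartheta=1/6$, $R_1=25/24$ and $d/(2\alpha)=1/5$, so $(H_1)$ holds. Convergence to $E_2=(25/3,\,0.8,\,80,\,25/3)$ was observed in \cite{aht} for $\tau=0$ and $\tau=10$, from one initial condition. Theorem~\ref{global} proves it for every delay and all initial functions with $y(0)+v(0)>0$ and $z(0)>0$.

If $\lambda\ge1$ and the other values are kept, then $\vartheta=1/(6\lambda)$ and $d/(2\alpha)=1/(5\lambda)$. The corresponding $E_2$ is thus globally stable, in the same sense, on the whole range $1\le\lambda\le10$ listed in \cite{aht}, where $R_0$ reaches $12.5$.

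\section{Conclusion}\label{s5}

The intracellular delay never destabilizes the positive equilibrium of \eqref{orig}. This settles the question of \cite{aht} for all parameter values. When $R_1>1$, the infection and the CTL response also persist if both are initially present.

Under any one of $(H_1)$--$(H_4)$, the number $R_1$ determines the limit of every such solution when $R_0>1$. For fixed $a,d,h,R_0$, the pairs $(\vartheta,\mu)$ not covered lie in a compact subset of $(0,\infty)^2$ that does not depend on $\tau$. If $(R_0-1)\max\{6,2aR_0/d\}\le1$, then $(H_1)$ and $(H_2)$ already cover all pairs. Our constants are not claimed to be optimal, and those in $(H_3)$ and $(H_4)$ are very conservative. We have neither a proof of global convergence nor a counterexample for the remaining parameter values.

\end{document}
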